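# Adaptive Probing and Scheduling Is Strongly NP-Hard for On/Off Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless client that probes links before transmitting pays for every probe with transmission time. Xu, Zhang and Zheng showed that when the overhead is linear and the link rates are Bernoulli, an optimal adaptive policy can be found by sorting and dynamic programming. In this paper, we ask how far this result can be extended. We consider links that are still either on or off, but that may have different rates when on. We prove that the offline problem is then strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP. We complement this lower bound with an exact polynomial-time algorithm for any fixed number of distinct rates, and a polynomial-time approximation scheme for arbitrary on/off links. We further show that in the online setting, no efficient learner has polynomially vanishing average regret unless NP ⊆ BPP.

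## I. Introduction

In a dense millimeter-wave WLAN, a client can measure its link to an access point by beamforming, but every measurement shortens the transmission that follows. Xu, Zhang and Zheng [1] model this tradeoff by charging a $1/K$ fraction of the round for each probe. Their adaptive algorithm fixes an order of the links and computes the best stopping rule for that order. They prove that it is optimal for Bernoulli links and use it to obtain a regret bound. For other distributions, they leave the adaptive problem without a guarantee.

There are reasons to expect their exact solution to extend. If probes have additive costs or cause geometric discounting, and only probed links may be used, an index rule is optimal for all distributions [2]. Moreover, the hardness proofs for the closest sequential search problems use variables with three possible values [3], [4].

In this work, we show that linear overhead behaves differently. The problem becomes intractable as soon as each Bernoulli link is multiplied by its own rate. The cause is that the price of a probe is the rate at which the client will eventually transmit. A client that settles for a slightly slower link finds probing slightly cheaper, and returns to links it had passed over. We show that deciding which links to pass over is as hard as Vertex Cover.

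Our contributions are as follows.

- In the offline setting, we prove that adaptive probing of on/off links is strongly NP-hard, whether or not an unprobed link may be used (Theorem 1).
- We solve the problem exactly for any fixed number of distinct rates (Theorem 2) and give a polynomial-time approximation scheme (PTAS) for arbitrary rates (Theorem 3). Hence, unless P = NP, on/off links admit a PTAS but no fully polynomial scheme (FPTAS).
- In the online setting, we rule out efficient learners with regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ for $N$ on/off links and $T$ rounds, unless NP ⊆ BPP (Theorem 4).

## II. Related Work

**Probing with linear overhead:** Chaporkar and Proutière [5] study joint probing and transmission when probes consume transmission time. Jiang et al. [6] show that sensing channels in order of availability is optimal for a common rate but not under adaptive modulation, and they search for the best order by dynamic programming. The work closest to ours is [1], whose result for Bernoulli links is the one-rate case of our Theorem 2. To our knowledge, no hardness result has been published for the adaptive problem of [1], for any class of independent distributions.

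**Hardness of sequential search:** Fu, Li and Liu [3] prove that Pandora's problem with nonobligatory inspection is NP-hard. Their reduction from Partition uses three values, box-dependent costs, exponentially small parameters and the option of taking an unopened box. Agrawal, Sethuraman and Zhang [4] show that ordering variables for optimal stopping without recall is NP-hard for three-point distributions, but polynomial for two-point distributions. Pandora's problem with time constraints inherits its hardness from this result [7]. Dughmi et al. [8] obtain hardness for two-point boxes that are opened in batches. In contrast, our lower bound holds for two-point arms probed one at a time, with full recall, equal probing times and polynomially bounded numbers.

**Approximation schemes:** Schemes are known for adaptive probing under a fixed budget [9], [10]. Our PTAS borrows from [9] the idea of capping a large value while preserving its mean.

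## III. System Model and Problem Formulation

In this section, we state the model of [1] for a single context and write down its Bellman equation.

### A. Adaptive probing with on/off arms

There is a set $A$ of $N$ arms (links) with independent rewards $Y_a\in[0,1]$, and an integer $K\le N$. An arm is *on/off* if $Y_a$ equals a *rate* $v_a$ with probability $p_a$ and is zero otherwise. We write $\mu_a=p_av_a$. Bernoulli arms have $v_a=1$.

A policy probes arms one at a time, and each decision may depend on the outcomes seen so far. After $j\le K$ probes it plays an arm $a$, probed or not, and obtains throughput $\frac{K-j}{K}Y_a$. Let $\mathrm{OPT}$ be the largest expected throughput. We require an approximation scheme with accuracy $\delta$ to report a number in $[(1-\delta)\mathrm{OPT},\mathrm{OPT}]$.

### B. The Bellman equation

We divide the round into $K$ units. A state $(m,U,z)$ records the number of units left, the unprobed arms, and the best reward seen. A probe that leaves $k$ units is made in *slot* $k$, so slots count down from $K-1$. The optimal value satisfies $V(0,U,z)=0$ and

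$$
V(m,U,z)=\max\Big\{m\max\big(z,\max_{a\in U}\mu_a\big),\ \max_{a\in U}\mathbb E\,V\big(m-1,U\setminus\{a\},\max(z,Y_a)\big)\Big\}. \tag{1}
$$

We have $\mathrm{OPT}=V(K,A,0)/K$. If only probed arms may be played, the first term is replaced by $mz$.

## IV. The Offline Case

In this section, the distributions are known. We first prove the lower bound and then give the algorithms that complement it.

**Theorem 1.** *Given a rational $\rho$ and $N$ on/off arms whose rates and probabilities are integer multiples of $N^{-30}$, it is NP-hard to distinguish $\mathrm{OPT}\ge\rho$ from $\mathrm{OPT}\le\rho-N^{-28}$. The same holds if only probed arms may be played. In particular, the problem is strongly NP-hard and has no FPTAS unless P = NP.*

The reduction uses three kinds of arms. A *burst arm* has a huge rate and a mean close to one. Probing it in slot $k$ earns about $k$ and delays transmission by one unit, so the probe pays off when $k$ exceeds the eventual transmission rate. Usually this is the rate $y$ shared by many *ordinary arms*, and the policy leaves $n$ burst arms in reserve.

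Occasionally the policy finds a *test arm* on and settles for its rate, which is slightly below $y$. A few reserve arms then become worth probing. Half of the test arms force the reserve to contain one of two arms for each vertex of a graph. The other half check that this choice covers the edges.

### A. The construction

We reduce from Vertex Cover, which is NP-hard [11]. Call $l-j$ the *length* of an edge $\{j,l\}$ with $j<l$. We may assume that all edges have distinct lengths, by a standard Sidon set embedding in the spirit of [12]. Given $\nu$ vertices, move vertex $i$ to $i+2\nu i^2$. The difference $(l-j)+2\nu(l^2-j^2)$ determines $l-j$, and then $l+j$.

After adding isolated vertices, the vertex set is $[n]=\{1,\dots,n\}$, where $n$ exceeds a sufficiently large absolute constant. Let $E$ be the edge set, so $|E|\le n$, and let $\tau$ be the size of a minimum vertex cover. Asymptotic notation refers to $n\to\infty$ and is uniform over graphs.

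We allow rates above one for now and normalize them at the end. Set

$$
L=n^{30},\qquad M=n^{39},\qquad K=M+L+n,\qquad y=M-\tfrac12,
$$

$$
\chi=M-2n-\tfrac32,\qquad s=\frac{L}{n^4K},\qquad \lambda=n^{-12},\qquad \varepsilon=K^{-13}.
$$

Let $F_z(m)=\sum_{k=0}^{m-1}\max(z,k)$. Define $W_M,\dots,W_K$ by

$$
W_{k+1}=W_k+k,\qquad W_{M+L-1}=(M+L-1)\chi. \tag{2}
$$

**Test arms.** For $i\in[2n]$, test arm $i$ is on with probability $q_i=n^{-10}(1-in^{-3})$. Put

$$
P_i=q_i\prod_{h<i}(1-q_h),\qquad \omega_i=P_iM/K.
$$

Both quantities equal $n^{-10}(1-O(n^{-2}))$. The rate of test arm $i$ is $u_i=\chi+sx_i$, where $x_i$ and an integer $d_i\in[n]$ are defined as follows.

- For $i\le n$, let $d_i=n+1-i$ and $x_i=n^4/\omega_i$.
- For $i>n$, let $d_i=2n+1-i$. If an edge $\{j,l\}$ has length $d_i$, we say that $i$ *tests* this edge and let $x_i=(j+l)/2$. Otherwise let $x_i=0$.

In the first case $sx_i=L/(MP_i)=n+O(1/n)$, and in the second $sx_i=O(n^{-12})$. Hence

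$$
u_i=M-i-d_i-\tfrac12+O(1/n),\qquad 0<y-u_i\le 3n. \tag{3}
$$

In particular, the set $I_i$ of integers strictly between $u_i$ and $M-i$ has exactly $d_i$ elements.

**Ordinary arms.** There are $K$ arms with rate $y$ and probability $\eta$. Writing $\Lambda(m)=y(m-1/\eta)$, we choose $\eta$ so that

$$
\sum_iP_iF_{u_i}(M-i)+\Big(1-\sum_iP_i\Big)\Lambda(M-2n)=W_M. \tag{4}
$$

This equation is linear in $1/\eta$. Both $F_{u_i}(M-i)$ and $y(M-2n)$ equal $M^2+O(nM)$, while (2) gives $W_M=M^2-L^2/2+O(nM)$. Thus $\eta=(2+o(1))n^{-21}$. We also note that

$$
\Lambda(k+1)=\eta ky+(1-\eta)\Lambda(k). \tag{5}
$$

**Burst arms.** A burst arm has a label $(b_a,c_a)$, which determines

$$
p_a=\varepsilon(3n-b_a)/s,\qquad \mu_a=1+\varepsilon c_a+p_a\chi,\qquad v_a=\mu_a/p_a. \tag{6}
$$

If $i$ tests the edge $e$, let $w_e=n^{-2}\omega_ix_i$. Since $3/2\le x_i\le n$, we have $\lambda\le w_e\le n^{-11}$. For a vertex $h$, let

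$$
\gamma_h=\lambda+\sum_{\{j,l\}\in E:\ j<h<l}w_{\{j,l\}}=O(n^{-10}). \tag{7}
$$

There are two groups of burst arms.

- Each vertex $j$ has two *vertex arms*: $j^0$ with label $(2j,\,-j^2)$, and $j^1$ with label $(2j+n^{-2},\,-j^2+\gamma_j)$.
- There are $L$ *filler arms*, each with label $(-n^{80}s,\ n^{80}(y-\chi))$.

Every burst arm satisfies

$$
\varepsilon\le p_a\le\varepsilon K^4,\qquad |\mu_a-1|\le\varepsilon K^4. \tag{8}
$$

The instance has $N=K+L+4n\le2K$ arms and is computable in polynomial time.

### B. The shape of an optimal policy

We call a policy *regular* if it stops and plays any burst arm that it finds on, and otherwise behaves as follows.

1. It probes burst arms in slots $K-1,\dots,M$. The $n$ burst arms left over form the *reserve*.
2. It probes test arms $1,2,\dots,2n$ in this order until one is on. Thus test arm $i$ uses slot $M-i$.
3. If test arm $i$ is on, it probes reserve arms in the $d_i$ slots of $I_i$ and then plays $i$.
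4. If all test arms are off, it probes ordinary arms and plays the first one found on. Nothing is required once fewer than $M/2$ units remain.

**Lemma 1.** *Every optimal policy is regular.*

*Proof.* If a burst arm is found on, then $z\ge K^9/2$ by (8). Probing again yields at most $(m-1)(z+\sum_a\mu_a)<mz$, so the policy stops. Consequently, in a state with $z\le y$, probing a burst arm $a$ in slot $k$ has value

$$
k\mu_a+(1-p_a)V(k,U\setminus\{a\},z). \tag{9}
$$

Define the *limit problem* on these states by using (9) in (1) and setting $\mu_a=1$ and $p_a=0$ for all burst arms. In the limit problem burst arms are interchangeable, and a burst probe in slot $k$ simply pays $k$.

In both problems, all values on these states are at most $2K^2$. By (8) and induction on $m$, the value of each action differs between the two problems by at most $3\varepsilon K^7=o(1)$. It therefore suffices to prove the following for the limit problem: in each state covered by rules 1–4, every action that breaks the rules loses at least $1/4$.

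*Case 1: $m>M$ and $z=0$.* More than $n$ burst arms remain. Take a policy $\pi$ that does not begin with a burst probe. We instead probe a burst arm and then imitate $\pi$ while time remains, omitting its first burst probe.

Fix the outcomes of the other arms. If $\pi$ makes a burst probe, it does so in a slot at most $m-2$. We then gain at least one, and the two policies coincide afterwards. Otherwise, we gain $m-1$ and lose at most one unit of transmission at a rate at most $y$. The net gain is at least $m-1-y\ge1/2$.

*Case 2: $m\le M$ and $z\in\{u_1,\dots,u_{2n},y\}$.* We show by induction on $m$ that the value is at most $F_z(m)$ for every $U$. All means are below $z$, and $F_z(k)$ is nondecreasing and $k$-Lipschitz in $z$. The possible actions are therefore bounded as follows.

- Stopping yields $mz\le F_z(m)-(m-1-z)^+$.
- A burst probe yields at most $m-1+F_z(m-1)=F_z(m)-(z-m+1)^+$.
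- By (3), any other probe yields at most $F_z(m-1)+3n^{-9}(m-1)\le F_z(m)-1$.

If enough burst arms remain, $F_z(m)$ is attained by probing them while $m-1>z$ and then stopping. Enough remain under rule 3 because $d_i\le n$, and none is needed when $z=y$. Since $z$ is within $O(1/n)$ of a half-integer, every other action loses at least $1/4$.

*Case 3: $M/2\le m\le M$ and $z=0$.* Consider the list $\sigma$ of arms that a policy probes as long as all of them are off. Let $Q_k$ be the probability of reaching slot $k$ along this list. Let $m'$ be the time left at its end, and $Q'$ the probability of getting there.

By Case 2, finding an arm on in slot $k$ is worth at most $F_{u_i}(k)$ for test arm $i$, and $ky$ for an ordinary arm. Every mean is at most $y/2$. Telescoping $\Lambda$ along the list and using (5), we bound the value of the policy by

$$
\Lambda(m)+J(\sigma)+Q'y\big(1/\eta-m'/2\big), \tag{10}
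$$

where

$$
J(\sigma)=\sum_{\text{test arm } i\text{ in slot }k}Q_k\beta_i(k)\ -\sum_{\text{burst arm in slot }k}Q_k(y-k),
$$

$$
\beta_i(k)=q_iy/\eta-y-q_i\Delta_i(k),\qquad \Delta_i(k)=ky-F_{u_i}(k).
$$

The last term of (10) is positive only if $m'<2/\eta$. The list then contains at least $M/4$ ordinary arms, so this term is at most $(y/\eta)e^{-\eta M/4}\le e^{-n}$.

On $\{0,\dots,M\}$, the increments of $\Delta_i$ lie in $[0,3n]$. In this range we therefore have

$$
0\le\Delta_i(k)\le3nM,\qquad \beta_i(k)=(1-o(1))\,q_iy/\eta,\qquad |\beta_i(k+1)-\beta_i(k)|\le3nq_i.
$$

We now transform $\sigma$ in four steps, none of which decreases $J$.

(a) Delete the burst arms. A deletion in slot $k$ removes a penalty of at least $Q_k/2$ and moves the later arms one slot earlier. Their burst penalties fall, and their test terms change by at most $6n^{-8}Q_k$ in total. The gain is at least $Q_k/3$.

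(b) Delete the ordinary arms, from last to first. Each deletion multiplies every later test term by at least $(1-O(n\eta/y))/(1-\eta)\ge1+\eta/2$. If the deleted arm heads the list and a test arm $i$ follows it, the gain is at least $(1-o(1))q_iy/2\ge1$.

(c) Append the unprobed test arms that are missing from the list. All $Q_k$ are now $1-o(1)$, so each addition gains at least one.

(d) Sort the test arms by adjacent swaps. For $i<j$, moving $i$ ahead of $j$ in slots $k$ and $k-1$ gains $Q_k$ times

$$
q_j\beta_i(k)-q_i\beta_j(k)+O(n^{-9})=y(q_i-q_j)+O(n^{-19}M).
$$

Since $q_i-q_j\ge n^{-13}$, each swap gains at least one.

Let $J^\star$ be the final score. The policy that probes the remaining test arms in order and then ordinary arms until time runs out, and follows Case 2 after a success, has value at least $\Lambda(m)+J^\star$. If the first entry of $\sigma$ breaks the rules, one of the steps above gains at least $1/3$. If $\sigma$ is empty, the last term of (10) is below $-1$. In either case the loss is at least $1/4$. ∎

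**Remark 1.** After test arm 1, an optimal policy probes a burst arm if that arm is on, and test arm 2 if it is off. So even for on/off arms, exhaustive search over fixed orders, which serves as the benchmark in the evaluation of [1], need not find the adaptive optimum.

### C. The value of a regular policy

A regular policy has a *plan*. The plan consists of distinct burst arms $a_k$ for $M\le k<K$ and, for each test arm $i$, distinct reserve arms $a_{i,k}$ for $k\in I_i$. Define

$$
\phi_a(k,W)=\frac{c_ak+b_a(W-k\chi)/s}{K},
$$

$$
\Psi=\sum_{k=M}^{K-1}\phi_{a_k}(k,W_k)+\sum_{i=1}^{2n}P_i\sum_{k\in I_i}\phi_{a_{i,k}}\big(k,F_{u_i}(k)\big).
$$

Let $\phi_*$ and $\Psi_*$ be the same expressions with every label replaced by $(3n,0)$. They do not depend on the plan.

**Lemma 2.** *A regular policy has value $W_K+\varepsilon K\big(\Psi-\Psi_*+O(K^{-2})\big)$.*

*Proof.* Suppose that a burst arm $a$ is probed in slot $k$, and that the value of continuing when it is off is $W+\zeta$. By (6), the value before the probe is exactly

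$$
(W+k)+\zeta+\varepsilon K\big(\phi_a(k,W)-\phi_*(k,W)\big)-p_a\zeta. \tag{11}
$$

We apply (11) backwards in time. Under rule 3 we take $W=F_{u_i}(k)$. This is the exact stopping value at the end of the branch, and $F_{u_i}(k+1)=F_{u_i}(k)+k$ for $k\in I_i$.

By (5), the branch under rule 4 has value $\Lambda(M-2n)+O(e^{-n})$, because it lasts until time $M/2$ with probability at most $e^{-\eta M/4}$. By (4), the leading terms of all the branches average to $W_M$. Under rule 1 we can therefore take $W=W_k$, by (2).

The third term of (11) equals $k(\mu_a-1)-p_aW=O(\varepsilon K^6)$, so $\zeta=O(\varepsilon K^7)$ throughout. The terms $p_a\zeta$ thus contribute $O(\varepsilon^2K^{12})=O(\varepsilon/K)$ in total. ∎

### D. Optimal plans and vertex covers

**Lemma 3.** *There is a number $B$, computable in polynomial time, such that the maximum of $\Psi$ over all plans is $B-\lambda\tau+O(n^{-18})$.*

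*Proof.* We first place the filler arms. For a filler arm, $\phi_a(k,W)=n^{80}(ky-W)/K$. By (2), the quantity $ky-W_k$ falls by $k-y\ge1/2$ when $k$ increases by one. At $k=K-1$ it is still at least $(2n+1)M-O(nL)\ge nM$. On the same scale, a filler arm in the reserve contributes at most $\sum_iP_i\cdot3nM=o(M)$.

The filler contribution is therefore largest when the filler arms occupy slots $M,\dots,M+L-1$, and any other placement loses at least $n^{80}/(2K)\ge n^{40}$. The vertex arms cannot compensate for this loss. Indeed, $sK=n^{26}$ and every term has $|W-k\chi|\le L^2$, so their total contribution is $O(n^{36})$. Hence every optimal plan places the filler arms in this way, and their contribution is a known constant.

Next we simplify the contribution of the vertex arms. Let $\ell_a(x)=b_ax+c_a$, and let $g_j$ be the arm in slot $k=M+L-1+j$, for $j\in[n]$. In this slot, (2) gives $W_k-k\chi=jL+O(n^2)$, so

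$$
\phi_{g_j}(k,W_k)=\ell_{g_j}(n^4j)+O(n^{-23}).
$$

For $k\in I_i$ we have $k=M-O(n)$ and $F_{u_i}(k)-k\chi=ksx_i+O(n^2)$. Since $\omega_i\ell_a(x_i)=O(n^5)$, it follows that

$$
P_i\,\phi_a\big(k,F_{u_i}(k)\big)=\omega_i\ell_a(x_i)+O(n^{-33}).
$$

Up to an error of $O(n^{-22})$, it remains to maximize

$$
\Phi=\sum_{j=1}^n\ell_{g_j}(n^4j)+\sum_{i=1}^{2n}\omega_i\,\mathrm{Top}_i,
$$

where $\mathrm{Top}_i$ is the sum of the $d_i$ largest values of $\ell_a(x_i)$ over reserve arms $a$.

We now show that the reserve contains exactly one arm of each vertex. List it as $f_1,\dots,f_n$ in increasing order of the slope $b_a$. For $i\le n$ we have $\omega_i\ell_a(x_i)=n^4b_a+\omega_ic_a$, so $\mathrm{Top}_i$ selects the $d_i$ largest slopes. The arm $f_j$ is selected for exactly $j$ of these indices $i$. Thus

$$
\Phi=n^4\sum_{j=1}^n j\,(b_{g_j}+b_{f_j})+O(n^3). \tag{12}
$$

The sum assigns the weights $1,1,2,2,\dots,n,n$ to the vertex arms. Suppose that an arm of vertex $j$ has a larger weight than an arm of a vertex $l>j$. Exchanging the two arms raises the sum by at least one, and re-sorting the reserve cannot lower it. So $\Phi$ increases. Every maximizer therefore has $\{g_j,f_j\}=\{j^0,j^1\}$ for all $j$.

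Such a choice is described by $\xi\in\{0,1\}^n$, where $f_j=j^{\xi_j}$. We examine how each part of $\Phi$ depends on $\xi$.

- The sum in (12) is constant, and $\sum_jc_{g_j}$ is a constant minus $\sum_j\gamma_j\xi_j$.
- Dropping the $\gamma_j$ from all the terms $\mathrm{Top}_i$ changes $\Phi$ by $O(n^2\cdot n^{-10}\cdot n^{-10})=O(n^{-18})$. After this change, the intercept terms for $i\le n$ are constant, and so are the terms with $x_i=0$.
- If $i$ tests $e=\{j,l\}$, the values to be ranked are $x_i^2-(x_i-h)^2+n^{-2}x_i\xi_h$ for $h\in[n]$. Distinct values of $(x_i-h)^2$ differ by at least one, whereas $n^{-2}x_i\le1/n$. The $l-j$ largest values thus come from $h=j+1,\dots,l-1$ and the better of $j$ and $l$. Their contribution is a constant plus $w_e\big(\max(\xi_j,\xi_l)+\sum_{j<h<l}\xi_h\big)$.

Adding these terms and using (7), we obtain

$$
\Phi(\xi)=\Phi(0)+\sum_{\{j,l\}\in E}w_{\{j,l\}}\max(\xi_j,\xi_l)-\lambda\sum_j\xi_j+O(n^{-18}).
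$$

Since $w_e\ge\lambda$, adding an endpoint of an uncovered edge never decreases the difference of the two sums. The maximum of this difference is therefore attained at a vertex cover, and equals $\sum_ew_e-\lambda\tau$. We take $B$ to be the filler contribution plus $\Phi(0)+\sum_ew_e$. ∎

*Proof of Theorem 1.* By (8), all rates are at most $2K^{13}$, and we divide them by this number. Lemmas 1–3 then give

$$
\mathrm{OPT}=B'-\theta\,(\tau+o(1)),\qquad \theta=\tfrac12\lambda K^{-26}\ge N^{-27},
$$

where $B'$ is computable in polynomial time.

Round all rates and probabilities to multiples of $N^{-30}$. By coupling the on/off states, this changes the throughput of any policy by at most $(N+1)N^{-30}=o(\theta)$.

To decide whether $\tau\le\kappa$, let $\rho$ be $B'-\theta(\kappa+1/4)$, rounded to the same grid. If $\tau\le\kappa$, then $\mathrm{OPT}\ge\rho$. Otherwise $\mathrm{OPT}\le\rho-\theta/2\le\rho-N^{-28}$.

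Finally, every plan is realized by a regular policy that plays only probed arms, and Lemma 2 applies to that policy. The same estimates therefore hold when unprobed arms may not be played. ∎

### E. Algorithms for on/off arms

We now show that Theorem 1 needs an unbounded number of distinct rates, and that its gap cannot be made a constant factor, unless P = NP.

**Theorem 2.** *For on/off arms with $r$ distinct rates, an optimal adaptive policy can be computed with $O(r^2(K+1)^r)$ arithmetic operations after sorting.*

*Proof.* Fix a state $(m,U,z)$ and arms $a,b\in U$ with the same rate $v$ and $p_a\ge p_b$. Once one of them is found on, the other is useless, so the value is $H=V(m-1,U\setminus\{a,b\},\max(z,v))$.

Consider an optimal continuation after $b$ is found off. Let $H_1$ and $H_0$ be its values conditional on $a$ being on and off, respectively. We have $H_1\le H$, because a policy that already holds rate $v$ can imitate this continuation without probing $a$. Probing $b$ first has value

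$$
p_bH+(1-p_b)\big(p_aH_1+(1-p_a)H_0\big).
$$

Exchanging the roles of $a$ and $b$ increases this by $(p_a-p_b)(H-H_1)\ge0$.

It thus suffices to probe the arms of each rate in non-increasing order of $p_a$. A state is then determined by $z$ and by the number of probed arms of each rate. There are at most $(r+1)(K+1)^r$ such states, and (1) takes $O(r)$ operations for each. ∎

**Theorem 3.** *For on/off arms and $0<\delta<1/5$, a policy with expected throughput at least $(1-5\delta)\mathrm{OPT}$ can be computed in time $(K+1)^{O(\delta^{-1}\log\delta^{-1})}$ times a polynomial in the input size.*

*Proof.* Let $\mu=\max_a\mu_a$, so that $\mu\le\mathrm{OPT}\le N\mu$. For each $Z=2^j\mu$ with $0\le j\le\lceil\log_2N\rceil$, we perform three steps.

1. Let $\bar v=Z/\delta^2$. *Cap* each arm with $v_a>\bar v$ by giving it rate $\bar v$ and probability $\mu_a/\bar v$.
2. Set rates below $\delta Z$ to zero. Round the others down to the form $\bar v(1-\delta)^h$, with $h$ a nonnegative integer.
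3. Apply Theorem 2 to the resulting instance, which has $O(\delta^{-1}\log\delta^{-1})$ rates.

We return the largest value found and its policy. To run this policy on the true arms, we declare a capped arm on whenever it is on, and also at random when it is off, so that the total probability is $\mu_a/\bar v$. Its conditional mean when declared on is $\bar v$. The true throughput is therefore at least the computed value.

Now consider a guess with $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$. For $m\le K$ we use two bounds:

$$
V(m,U,\max(z,v))\le mv+V(m,U,z),\qquad V(m,U,0)\le mZ.
$$

The first holds because removing a held rate $v$ costs any policy at most $mv$. The second follows by running the same policy from the initial state, since $(K-j)/K\ge(m-j)/m$. Together they give $V(m,U,z)\le m(z+Z)$.

Let $V'$ be the value function after step 1. We prove $V'\ge(1-2\delta)V$ by induction on $m$. If $z\ge Z/\delta$, stopping suffices. Otherwise, we copy the action that is optimal for $V$. The claim is immediate if this action stops or probes an uncapped arm.

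If it probes a capped arm $a$ in slot $k$, let $W=V(k,U\setminus\{a\},z)\le2kZ/\delta$. Then $V(m,U,z)\le k\mu_a+W$, whereas

$$
V'(m,U,z)\ge k\mu_a+(1-\mu_a/\bar v)(1-2\delta)W\ge(1-2\delta)(k\mu_a+W).
$$

This completes the induction. Step 2 loses at most a factor $1-\delta$ and an additive $\delta Z\le2\delta\,\mathrm{OPT}$, which gives the stated bound. ∎

## V. The Online Setting

In this section, the distributions are unknown and rewards are drawn independently in each of $T$ rounds. The expected regret is $T\cdot\mathrm{OPT}$ minus the learner's expected total throughput. For Bernoulli arms, [1] gives an efficient learner with sublinear regret. Because the gap in Theorem 1 is inverse polynomial, it also limits learning, even with a single context.

**Theorem 4.** *Unless NP ⊆ BPP, there is no constant $c\ge1$ and randomized learner that runs in time polynomial in $N$, $T$ and the bit length of its observations, and has expected regret at most $N^cT^{1-1/c}$ on all on/off instances.*

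*Proof.* Simulate such a learner on an instance from Theorem 1 for $T=\lceil N^{c(c+30)}\rceil$ rounds. Given the past, its expected throughput in each round is at most $\mathrm{OPT}$. Its expected average throughput therefore lies in $[\mathrm{OPT}-N^{-30},\mathrm{OPT}]$.

By Chebyshev's inequality, the mean of $N^{60}$ independent simulations is within $N^{-30}$ of this expectation with probability at least $3/4$. This distinguishes the two cases of Theorem 1 in randomized polynomial time. ∎

## VI. Conclusion

In this paper, we determined how far the exact solution of [1] for Bernoulli links extends to on/off links. It extends to any fixed number of rates. For arbitrary rates the problem has a PTAS, but it is strongly NP-hard, and the hardness carries over to online learning. Our hard instances are large and their rates span a wide, though polynomial, range. We leave open the complexity of links that are not on/off but share a small fixed set of rates.
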